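# Linear Motion of Knots in Kernel Quantile Regression: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross validated solution of kernel quantile regression can be followed as the quantile varies because of two theorems of Rosset (2009). The knots of the regularization path move linearly with the quantile, and the validation loss is minimized at a knot or at a validation crossing. We derive both theorems from the fact that $n+2$ homogeneous linear equations in $n+3$ unknowns have a nonzero solution. The proofs invert no matrix and use no earlier result on solution paths. They also establish that the linear system governing a knot is nonsingular, which the original proof takes for granted. We then extend the argument to singular kernel matrices.

## 1. Introduction

Suppose we have a training sample $(\mathbf x_i,y_i)$, $i=1,\dots,n$, and wish to estimate the conditional $\tau$-quantile of the response, where $0<\tau<1$. The loss for this task is $L_\tau(r)=\max\{\tau r,(\tau-1)r\}$. Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. For $\lambda>0$, *kernel quantile regression* fits $\hat f(\tau,\lambda)=\beta+g$ by solving

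$$
\min_{\beta\in\mathbb R,\ g\in\mathcal H_K}\ \sum_{i=1}^n L_\tau\big(y_i-\beta-g(\mathbf x_i)\big)+\frac\lambda2\|g\|_{\mathcal H_K}^2 . \tag{1}
$$

Choosing $\lambda$ on a validation sample $(\tilde{\mathbf x}_j,\tilde y_j)$, $j=1,\dots,N$, gives a non-convex *bi-level* problem for each $\tau$:

$$
\min_{\lambda>0,\ f}\ \sum_{j=1}^N L_\tau\big(\tilde y_j-f(\tilde{\mathbf x}_j)\big)\quad\text{s.t. } f \text{ solves (1) at }(\tau,\lambda). \tag{2}
$$

Building on Hastie et al. (2004), Li et al. (2007) computed the solution path of (1) in $\lambda$, and Takeuchi et al. (2009) computed the path in $\tau$. Rosset (2009) proved that the knots of the $\lambda$-path move linearly with $\tau$ (his Theorem 2). He also proved that the minimizers of (2) lie at knots or at zeros of validation residuals (his Theorem 3). The first proof sets up a linear system and inverts its matrix, without showing that the inverse exists. The second imports the path formula of Li et al., which comes from solving another system, and expands the validation loss along it.

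Multi-parametric programming offers another route to such results. One computes the solution on each polyhedral region of parameter space and then finds the boundaries of the regions (Bemporad et al., 2002). For support vector machines this was done by Karasuyama et al. (2012), Gu et al. (2015) and Wesierski (2016). Gärtner et al. (2009) treat singular kernel matrices, with one parameter, by a pivoting method.

Our goal is to prove both of Rosset's theorems without computing a path or a region. We regard $\tau$ and $\lambda$ as unknowns alongside the $n+1$ coefficients. Remaining optimal costs $n+1$ linear equations, so we can impose one more and still move along a line. If the extra equation preserves a knot, we get the first theorem. If it fixes $\tau$, we get the second.

The ingredients have earlier sources. Scaling the fit by $\lambda$ follows Hastie et al. (2004), and writing optimality as membership in a monotone planar curve goes back to Minty (1960). Counting equations underlies piecewise linear path following (Eaves and Scarf, 1976). Moving along a line until a constraint is met is the usual extreme point argument; see Calvete et al. (2012) for extreme point results in bi-level programming. The equalities we preserve at a knot are Rosset's, as is the use of monotonicity of the validation loss. Our contribution is to replace the separate computations by one count, which also settles their solvability.

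Sections 2 and 3 contain the complete proofs, with Theorems 2 and 3 numbered as in Rosset (2009). Section 4 gives extensions that those proofs do not need.

## 2. Knots of the Quantile Regression Solution Path

For any $z=(\tau,\lambda,\beta_0,\theta_1,\dots,\theta_n)\in\mathbb R^{n+3}$ define

$$
F_z=\beta_0+\sum_{i=1}^n\theta_iK(\cdot,\mathbf x_i),\qquad
p_i(z)=\big(\lambda y_i-F_z(\mathbf x_i),\ \theta_i-\tau\big)\in\mathbb R^2 .
$$

Both are *linear* in $z$. Let $\Gamma$ be the staircase

$$
\Gamma=\big((-\infty,0]\times\{-1\}\big)\ \cup\ \big(\{0\}\times[-1,0]\big)\ \cup\ \big([0,\infty)\times\{0\}\big),
$$

which has three sides and two *corners*, $(0,-1)$ and $(0,0)$. Call $z$ a *solution* if $0<\tau<1$, $\lambda>0$, and

$$
\sum_i\theta_i=0,\qquad p_i(z)\in\Gamma\ \text{ for all } i. \tag{3}
$$

These are the usual optimality conditions. A finite continuous convex function is minimized exactly where $0$ is a subgradient, and the sum rule and affine chain rule hold for such functions (Ekeland and Temam, 1976, Chapter I). So $f=\beta+g$ solves (1) if and only if there are $\theta_i\in\partial L_\tau(y_i-f(\mathbf x_i))$ with $\sum_i\theta_i=0$ and $\lambda g=\sum_i\theta_iK(\cdot,\mathbf x_i)$. The graph of $\partial L_\tau$ is $\Gamma+(0,\tau)$, and $\Gamma$ is unchanged by positive horizontal scaling. Hence the optimal fits are exactly the functions $F_z/\lambda$ with $z$ a solution.

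For a solution, let $\mathcal L$, $\mathcal E$ and $\mathcal R$ be the sets of training observations with negative, zero and positive residual. The set $\mathcal E$ is the *elbow*. The solution is a *knot* if some $i\in\mathcal E$ has $\theta_i\in\{\tau-1,\tau\}$, that is, if some $p_i(z)$ is a corner.

Call a direction $d=(d_\tau,d_\lambda,d_0,d_1,\dots,d_n)$ *admissible* at $z$ if $d_1+\dots+d_n=0$ and

- $p_i(d)$ is horizontal for $i\in\mathcal L\cup\mathcal R$;
- $p_i(d)$ is vertical for $i\in\mathcal E$ not at a corner;
- $p_i(d)=0$ for $i$ at a corner.

**Lemma 1** *Let $z$ be a solution with $m$ observations at corners. The admissible directions form a linear space of dimension at least $2-m$. If $d$ is admissible, then for $t$ in an open interval around $0$ the point $z+td$ is a solution with the same sets $\mathcal L,\mathcal E,\mathcal R$ and the same observations at corners. This lasts until another observation reaches a corner or the parameters leave $(0,1)\times(0,\infty)$.*

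**Proof** Admissibility consists of $n+1+m$ homogeneous linear equations in $n+3$ unknowns. Along $z+td$ the coefficients $\theta_i$ keep their zero sum, and each point $p_i(z)+tp_i(d)$ either rests at its corner or slides from an interior point of a side along that side. ■

Now let $z$ be a knot at $(\tau_0,\lambda_k)$. As in Rosset (2009), the knot lies on a well defined $\lambda$-path, and a single observation $i_k$ is at a corner and passes into or out of the elbow. Explicitly:

- **(A1)** At quantile $\tau_0$, the solution is unique for each $\lambda$ near $\lambda_k$.
- **(A2)** At quantile $\tau_0$, there is no neighborhood of $\lambda_k$ throughout which $i_k$ stays in the elbow.

Put $\mathcal E'=\mathcal E\setminus\{i_k\}$, and let $\tilde{\mathbf K}$ be the kernel matrix with rows $\mathcal E$ and columns $\mathcal E'$. For $i\in\mathcal E$ let $s_i=\sum_{l\notin\mathcal E'}K(\mathbf x_i,\mathbf x_l)$.

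**Theorem 2** *The knot moves linearly with $\tau$. Precisely, the square system*

$$
\mathbf B^k\begin{pmatrix}b_0\\ \mathbf b_{\mathcal E'}\\ c_k\end{pmatrix}
=\begin{pmatrix}-(|\mathcal L|+|\mathcal R|+1)\\ -\mathbf s_{\mathcal E}\end{pmatrix},
\qquad
\mathbf B^k=\begin{pmatrix}0&\mathbf 1^\top&0\\ \mathbf 1&\tilde{\mathbf K}&-\mathbf y_{\mathcal E}\end{pmatrix}, \tag{4}
$$

*has exactly one solution. For all $\delta$ in a neighborhood of $0$ there is a knot at $(\tau_0+\delta,\lambda_k+c_k\delta)$, with fit*

$$
\hat f(\tau_0+\delta,\lambda_k+c_k\delta)=\frac{\lambda_k\hat f(\tau_0,\lambda_k)+\delta h_k}{\lambda_k+c_k\delta}, \tag{5}
$$

*where $h_k=b_0+\sum_{i\in\mathcal E'}b_iK(\cdot,\mathbf x_i)+\sum_{i\notin\mathcal E'}K(\cdot,\mathbf x_i)$.*

**Proof** By Lemma 1 there is an admissible $d\ne0$. Every such $d$ has $d_\tau\neq0$. Otherwise the solutions $z+td$ would all belong to quantile $\tau_0$, contradicting (A1) if $d_\lambda=0$ and (A2) if $d_\lambda\ne0$. So there is exactly one admissible direction of the form $d=(1,c_k,b_0,b_1,\dots,b_n)$.

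For a vector of this form, admissibility says that $b_i=1$ for $i\notin\mathcal E'$, that $b_1+\dots+b_n=0$, and that $F_d(\mathbf x_i)=c_ky_i$ for $i\in\mathcal E$. This is (4), and $F_d=h_k$. By Lemma 1, $z+\delta d$ is a knot for small $|\delta|$. Its fit is $(F_z+\delta F_d)/(\lambda_k+c_k\delta)$, which is (5). ■

The second paragraph uses neither (A1) nor (A2). Thus *any* solution of (4) produces a line of knots with fits (5). In particular, the proof covers every case in which $\mathbf B^k$ is assumed invertible, as it is in the original argument.

## 3. Minimizers of the Bi-level Problem

The scaled validation residuals $\tilde r_j(z)=\lambda\tilde y_j-F_z(\tilde{\mathbf x}_j)$ are also linear in $z$. A solution at which one of them vanishes is a *validation crossing*. Since $L_\tau$ is positively homogeneous, Problem (2) is to minimize

$$
V(z)=\frac1\lambda\sum_{j=1}^NL_\tau\big(\tilde r_j(z)\big)
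$$

over the solutions with the given $\tau$.

**Theorem 3** *Every minimizer of (2) is a knot or a validation crossing, or lies inside a segment of minimizers. In the last case the segment can be chosen so that each end is a minimizing knot, a minimizing validation crossing, or an end $\lambda=0$ or $\lambda=\infty$ of the path.*

The last case is the one in footnote 3 of Rosset (2009). Section 4.2 shows that the ends $0$ and $\infty$ must be allowed.

**Proof** Let $z$ be a minimizer that is neither a knot nor a validation crossing. Its admissible space has dimension at least $2$, so it contains some $d\ne0$ with $d_\tau=0$. Follow $z+td$ in both directions until it reaches a knot, a validation crossing or $\lambda=0$. On this open interval no $\tilde r_j$ changes sign, so $V(z+td)$ is a ratio of two affine functions of $t$. Such a ratio is constant or strictly monotone. It has a minimum at the interior point $t=0$, so it is constant. By continuity, a finite end with $\lambda>0$ is also a minimizer.

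At an infinite end we have $\lambda\to\infty$, because the solutions with fixed $(\tau,\lambda)$ form a bounded set. Indeed $|\theta_i|\le1$, and a large $|\beta_0|$ would make all $\theta_i$ equal to $\tau$ or all equal to $\tau-1$, contrary to (3). ■

To track all candidates in Theorem 3, we must also follow the validation crossings. The next statement is Rosset's Proposition 5.

**Proposition 4** *Let $z$ be a solution at $(\tau_0,\lambda_v)$ that is not a knot and has $\tilde r_j(z)=0$. Suppose that at quantile $\tau_0$ the solution is unique for $\lambda$ near $\lambda_v$, and that $\tilde r_j$ does not vanish throughout a neighborhood of $\lambda_v$. Write*

$$
h_v=b_0+\sum_{i\in\mathcal E}b_iK(\cdot,\mathbf x_i)+\sum_{i\notin\mathcal E}K(\cdot,\mathbf x_i).
$$

*Then the equations*

$$
\sum_{i\in\mathcal E}b_i=-(|\mathcal L|+|\mathcal R|),\qquad h_v(\mathbf x_i)=c_vy_i\ \ (i\in\mathcal E),\qquad h_v(\tilde{\mathbf x}_j)=c_v\tilde y_j
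$$

*have exactly one solution $(b_0,\mathbf b_{\mathcal E},c_v)$. For small $|\delta|$ there is a validation crossing at $(\tau_0+\delta,\lambda_v+c_v\delta)$, with fit given by (5) with $v$ in place of $k$.*

**Proof** The admissible directions with $\tilde r_j(d)=0$ form a space of dimension at least $1$. A nonzero member with $d_\tau=0$ would contradict uniqueness if $d_\lambda=0$, and the assumption on $\tilde r_j$ if $d_\lambda\neq0$. So exactly one member has $d_\tau=1$. The displayed equations characterize it, and $z+\delta d$ is the required crossing. ■

## 4. Extensions

We first remove the need for unique coefficients, and then examine the assumptions of Theorem 2.

### 4.1 Singular Kernel Matrices

When the kernel matrix is singular, a nonzero direction may change the coefficients and nothing else. Each such direction makes one of our equations redundant, so the count is unaffected.

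**Proposition 5** *In Lemma 1, the image of the admissible space under $d\mapsto(d_\tau,d_\lambda,F_d)$ also has dimension at least $2-m$.*

**Proof** Let $D$ be the space of vectors $a\in\mathbb R^n$ supported on $\mathcal E$ with $\sum_ia_i=0$ and $\sum_ia_iK(\cdot,\mathbf x_i)=0$. For $a\in D$ we have $\sum_ia_iF_w(\mathbf x_i)=0$ for every $w\in\mathbb R^{n+3}$. Taking $w=z$ gives $\sum_ia_iy_i=0$. Thus $a$ is a linear relation among the equations $d_\lambda y_i-F_d(\mathbf x_i)=0$, $i\in\mathcal E$. The admissible space therefore has dimension at least $2-m+\dim D$.

Suppose an admissible $d$ is mapped to zero. Then $(d_1,\dots,d_n)$ is supported on $\mathcal E$, sums to zero, and satisfies

$$
\Big\|\sum_{i=1}^nd_iK(\cdot,\mathbf x_i)\Big\|_{\mathcal H_K}^2=\sum_{i=1}^nd_iF_d(\mathbf x_i)=0 .
$$

So it lies in $D$, and $d_0=0$. The null space of the map thus has dimension at most $\dim D$. ■

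Now weaken (A1) to uniqueness of the fitted function. The argument of Theorem 2 shows that an admissible $d$ with $d_\tau=0$ has $d_\lambda=0$ and $F_d=0$. By Proposition 5, some admissible $d$ has $d_\tau=1$. Hence (4) is solvable, all its solutions give the same $c_k$ and $h_k$, and the knot moves according to (5), even if $\mathbf B^k$ is singular.

Likewise, in Theorem 3 we may take $(d_\lambda,F_d)\neq0$, so that the segment consists of distinct pairs $(\lambda,f)$.

### 4.2 The Assumptions of Theorem 2

If a solution has some $\theta_e\in(\tau-1,\tau)$, then the minimizer $(\beta,g)$ of (1) is unique. Strict convexity of the penalty determines $g$. Shifting $\beta$ by $u\ne0$ changes the $i$th loss term by at least $-u\theta_i$, with strict inequality for $i=e$, so the total loss increases.

Since $\sum_i(\tau-\theta_i)=n\tau$, such an $e$ exists whenever $n\tau$ is not an integer. For these quantiles the weakened form of (A1) holds automatically, for every kernel.

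The original forms of (A1) and (A2) are together equivalent to the invertibility used by Rosset. Theorem 2 gives one implication, and here is the other.

**Proposition 6** *If a knot has one observation at a corner and $\mathbf B^k$ is nonsingular, then (A1) and (A2) hold.*

**Proof** The first row of $\mathbf B^k$ is nonzero, so there is some $e\in\mathcal E'$. Each vector in $D$ gives a relation among the rows of $\mathbf B^k$, so $D=\{0\}$. It follows that a solution at quantile $\tau_0$ with elbow contained in $\mathcal E$ and with $\theta_e\in(\tau_0-1,\tau_0)$ is the only one for its $\lambda$. Indeed $(\beta,g)$ is unique, and two coefficient vectors representing it differ by a member of $D$.

Choose one of the two sides of $\Gamma$ that meet at $p_{i_k}(z)$. In the definition of admissibility, require only that $p_{i_k}(d)$ be parallel to this side, and add the equation $d_\tau=0$. These $n+2$ equations have a solution $d\neq0$. We have $p_{i_k}(d)\ne0$, since otherwise $d$ would give a null vector of $\mathbf B^k$. Choose the sign of $d$ so that $p_{i_k}(d)$ points into the side.

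For small $t\geq0$, the point $z+td$ is then the only solution for its $\lambda$. This forces $d_\lambda\ne0$, with opposite signs for the two sides. The two half-segments therefore cover a neighborhood of $\lambda_k$, which gives (A1). On the horizontal side $i_k$ is outside the elbow, which gives (A2). ■

The matrix $\mathbf B^k$ does not change as the knot moves. So at each moved knot in Theorem 2 the solution is again unique, and $i_k$ again passes into or out of the elbow.

A small example shows that the provisos in both theorems are needed. Take $n=2$, $\mathbf y=(1,-1)$, and the identity as kernel matrix. For $\tau\neq1/2$, the numbers $\theta_1$ and $\theta_2=-\theta_1$ cannot both be endpoints of $[\tau-1,\tau]$. At a knot both observations are therefore in the elbow, which gives $\beta_0=0$ and $\theta=(\lambda,-\lambda)$. The only knot is at $\lambda=\min\{\tau,1-\tau\}$.

- This curve bends at $\tau=1/2$, where two observations are at corners. So Theorem 2 does not extend to all knots with several corners.
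- For $\tau=1/2$ and $\lambda>1/2$, we get a solution from $\theta=(1/2,-1/2)$ and any $|\beta_0|\le\lambda-1/2$, so the fit is not unique. The choice $\beta_0=\lambda-1/2$ has one observation at a corner, but neighboring quantiles have no knot nearby.
- For $\tau>1/2$ we have $|\theta_1|\le1-\tau$, and the fit at $\mathbf x_1$ is $1$ for all $\lambda$: take $\theta_1=\min\{\lambda,1-\tau\}$ and $\beta_0=\lambda-\theta_1$. With the single validation point $(\mathbf x_1,2)$, every $\lambda$ minimizes (2) and there is no validation crossing. The segments in Theorem 3 run from the knot to $0$ and to $\infty$.

## 5. Conclusions and Future Work

The structural results behind bi-level path following come from one count. The optimality conditions leave at least two degrees of freedom. Spending one on a corner or a validation residual gives the linear motion of knots and crossings. Spending one on fixing $\tau$ locates the bi-level minimizers.

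We have not addressed the algorithmic handling of points where several knots meet, or the number of such points. It would be interesting to know whether the staircase description simplifies these questions too.

## References

A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1):3–20, 2002.

H. I. Calvete, C. Galé, S. Dempe, and S. Lohse. Bilevel problems over polyhedra with extreme point optimal solutions. *Journal of Global Optimization*, 53:573–586, 2012.

B. C. Eaves and H. Scarf. The solution of systems of piecewise linear equations. *Mathematics of Operations Research*, 1(1):1–27, 1976.

I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

B. Gärtner, J. Giesen, M. Jaggi, and T. Welsch. A combinatorial algorithm to compute regularization paths. arXiv:0903.4856, 2009.

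B. Gu, V. S. Sheng, and S. Li. Bi-parameter space partition for cost-sensitive SVM. In *Proceedings of IJCAI*, pages 3532–3539, 2015.

T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu. The entire regularization path for the support vector machine. *JMLR*, 5:1391–1415, 2004.

M. Karasuyama, N. Harada, M. Sugiyama, and I. Takeuchi. Multi-parametric solution-path algorithm for instance-weighted support vector machines. *Machine Learning*, 88:297–330, 2012.

Y. Li, Y. Liu, and J. Zhu. Quantile regression in reproducing kernel Hilbert spaces. *JASA*, 102(477):255–268, 2007.

G. J. Minty. Monotone networks. *Proceedings of the Royal Society of London A*, 257:194–212, 1960.

S. Rosset. Bi-level path following for cross validated solution of kernel quantile regression. *JMLR*, 10:2473–2505, 2009.

I. Takeuchi, K. Nomura, and T. Kanamori. Nonparametric conditional density estimation using piecewise-linear solution path of kernel quantile regression. *Neural Computation*, 21(2):533–559, 2009.

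D. Wesierski. Exploring the entire regularization path for the asymmetric cost linear support vector machine. arXiv:1610.03738, 2016.
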